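# Directed PageRank in $O(\log\log(1/\alpha))$ Congested Clique Rounds for Every Restart Probability $\alpha\ge 1/\mathrm{poly}(n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank scores the nodes of a graph by a random walk that restarts with probability $\alpha$. Published congested clique algorithms either treat $\alpha$ as a constant or spend $\Omega(\log(1/\alpha))$ rounds on walks of length $1/\alpha$. We show that exponentially fewer rounds suffice. Fix a constant $c\ge1$. For every weighted directed graph on $n$ nodes and every $\alpha\ge n^{-c}$, our randomized algorithm computes all PageRanks within relative error $n^{-c}$ in $O(\log\log(4/\alpha))$ rounds, with $O(\log n)$ bits of bandwidth. It follows that $O(\log\log n)$ rounds suffice to compute, to inverse-polynomial error, the stationary distribution of any Markov chain with polynomial mixing time. The same bound holds for any polynomially conditioned diagonally dominant linear system, symmetric or not.

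## 1. Introduction

PageRank (Page et al., 1999) is the stationary distribution of a walker who restarts at a uniformly random node with probability $\alpha$, and otherwise follows a random outgoing edge. The parameter $\alpha$ determines how far the walker sees. For constant $\alpha$, only walks of length $O(\log n)$ matter. For $\alpha=1/\mathrm{poly}(n)$, the problem is global, and computing stationary distributions and hitting times of directed chains reduces to its personalized version.

A line of work asks how many communication rounds PageRank needs. Das Sarma et al. (2015) obtained $O(\log n/\alpha)$ rounds for directed graphs and $O(\sqrt{\log n}/\alpha)$ for undirected graphs. For undirected graphs and constant $\alpha$, Luo (2019) reached $O(\log\log n)$ rounds in the congested clique. Luo (2020) then lowered the bandwidth to $O(d\log^3n)$ bits for relative error $1/\log^dn$, by combining deterministic pushes with sampled walks.

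The last two algorithms stitch walks together so that their length doubles in each round. So do the later algorithms of Łącki et al. (2020) and Pemmaraju et al. (2025) for short walks. Doubling costs $\log(1/\alpha)$ rounds. Moreover, explicit walks overload the network when $1/\alpha$ or the inverse error is a large polynomial. We ask whether these costs are necessary.

**Our Contributions.** Fix a constant $c\ge1$. We prove the following in the congested clique with $O(\log n)$ bits of bandwidth. Each algorithm succeeds with probability at least $1-1/n$.

1. For every weighted directed graph and every $\alpha\ge n^{-c}$, all PageRanks can be computed within relative error $n^{-c}$ in $O(\log\log(4/\alpha))$ rounds. Afterwards, any $\sqrt n$ personalized PageRank vectors can be computed within $\ell_1$ error $n^{-c}$ in $O(1)$ further rounds (Theorem 1).
2. The stationary distribution of any $n$-state Markov chain with mixing time at most $n^c$ can be computed within $\ell_1$ error $n^{-c}$ in $O(\log\log n)$ rounds (Corollary 1).
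3. Row or column diagonally dominant systems with $O(\log n)$-bit entries and polynomial condition number can be solved to inverse-polynomial error in $O(\log\log n)$ rounds (Corollary 2).

Theorem 1 also trades rounds for bandwidth, reaching $O(1)$ rounds at bandwidth $n^{\Omega(1)}$. For $\alpha=n^{-\Omega(1)}$, we know of no published $o(\log n)$-round algorithm with polylogarithmic bandwidth, even for constant relative error. Our hidden constants depend on $c$ and are large, so the results are asymptotic.

## 2. Preliminaries

Logarithms are base 2, and $n$ is sufficiently large in terms of $c$. We write $\|x\|$ for the $\ell_\infty$ norm of a column vector and $\|A\|$ for the largest absolute row sum of a matrix. Stochastic matrices have norm 1. "With high probability" (whp) means with probability $1-O(n^{-3})$.

**Congested Clique Model.** The nodes $V=\{1,\dots,n\}$ have private randomness and compute in synchronous rounds. Local computation is free. A *word* is $O(\log n)$ bits. In a round, each node may send $B$ words to each other node. The standard model has $B=1$. Following Luo (2020), we also allow larger $B$.

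Lenzen (2013) shows that, with $B=1$, messages can be delivered in $O(1)$ rounds if each node is the source and the destination of $O(n)$ words. If all nodes know the communication pattern, then $O(Bn)$ words per node can be delivered in $O(1)$ rounds. To do so, split the pattern by bipartite edge coloring into $B$ instances of Lenzen's problem and run them side by side.

**$\alpha$-Decay Random Walk.** Let $P$ be a stochastic matrix on $V$, such as the transition matrix of a weighted directed graph. A node without outgoing edges may be given a self-loop or a uniform row. Before each step, an $\alpha$-decay walk stops with probability $\alpha$. The probability that it stops at $u$ when started at $v$ is the $(v,u)$ entry of the stochastic matrix
$$\Pi_\alpha(P)=\alpha\,(I-(1-\alpha)P)^{-1}.$$
The personalized PageRank of a distribution $s$ is $s^\top\Pi_\alpha(P)$. The PageRank $\pi$ is the case of uniform $s$, so $\pi(u)\ge\alpha/n$.

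Initially node $v$ knows row $v$ of $P$. We use only $O(\log n)$ bits of each entry. All nodes know $\alpha$, a rational of $O(\log n)$ bits.

**Push Formulas.** A matrix with $n$ rows is *stored* if its entries are binary fixed-point numbers of $O(\log n)$ bits and node $v$ knows row $v$. The Fractional-Push step of Luo (2020) multiplies such a matrix by a vector. We need constant-size combinations of these steps.

**Definition 1.** *A push formula is an expression, known to all nodes, that combines $O(1)$ occurrences of stored $n\times n$ matrices by addition, subtraction and multiplication.*

We identify a formula with its value, although the nodes never compute that $n\times n$ matrix.

**Lemma 1.** *Let $Y$ be a push formula, and let $X$ be a stored matrix with at most $\sqrt n$ columns. Then $YX$ and $Y^\top X$ can be computed exactly, as stored matrices, in $O(1)$ rounds.*

*Proof.* Transposing a stored matrix takes $O(1)$ rounds, and sums are local. A constant number of matrix operations keeps all entries at $O(\log n)$ bits. It remains to compute $AX$ for a stored $A$.

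Split $V$ into $\lfloor\sqrt n\rfloor$ blocks of size $O(\sqrt n)$, and assign a distinct node to each pair $(i,j)$ of blocks. That node receives the block $A_{ij}$ and the rows $X_j$. It sends each row of $A_{ij}X_j$ to the owner of that row, who adds up the contributions. Every node sends and receives $O(n)$ words. □

**Estimators.** Sampling will give the following weak kind of approximation.

**Definition 2.** *A random stochastic matrix $\hat A$ is a $\delta$-estimator of a stochastic matrix $A$ if, for each fixed vector $x$, whp $\|(\hat A-A)x\|\le\delta\|x\|$.*

By Hoeffding's inequality, an average of $M$ independent variables in $[-1,1]$ deviates from its mean by more than $\delta$ with probability at most $2e^{-M\delta^2/2}$.

**Our Goal.** We want a push formula $Y$ with
$$\|Y-\Pi_\alpha(P)\|\le n^{-c}.\tag{1}$$
By Lemma 1, it then answers PageRank queries in $O(1)$ rounds.

## 3. Main Competitors

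**Radar-Push and Fractional-Push.** Radar-Push (Luo, 2019) starts a number of walks at each node that is proportional to its degree. In an undirected graph this predicts how many continuations each node must prepare, so walks can be doubled. Luo (2020) first performs deterministic pushes, which leave less probability mass to be sampled. Both analyses assume an undirected graph and constant $\alpha$.

**Other Doubling Algorithms.** Bahmani et al. (2011) double walks that may be correlated across starting nodes. Pemmaraju et al. (2025) balance the load of this method in the congested clique. They obtain $O(\log\ell)$ rounds for a walk of length $\ell=O(n/\log n)$.

Łącki et al. (2020) work in the massively parallel model with strongly sublinear memory per machine, a restriction that we do not impose. They compute PageRank in $O(\log\log n+\log(1/\alpha))$ rounds on undirected graphs and $\tilde O(\log^2\log n+\log^2(1/\alpha))$ rounds on directed graphs. Their total space is polynomial in $1/\alpha$ and in the inverse error.

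**Algebraic Algorithms.** Repeated squaring handles our whole parameter range in $O(n^{0.158})$ rounds (Censor-Hillel et al., 2019). Forster & de Vos (2022) solve undirected Laplacian systems in polylogarithmically many rounds, even with broadcast communication. The sequential directed solvers of Cohen et al. (2016; 2018) pass through logarithmically many successive Eulerian systems.

**Ideas We Borrow.** The following ingredients are known.

- Lowering the restart probability in stages appears in Cohen et al. (2016).
- Correcting Monte Carlo estimates with exact residuals goes back to Halton (1962). Our $\ell_\infty$ analysis resembles that of Sidford et al. (2018).
- Durfee et al. (2019) shrink a graph by running walks until they reach random terminals.
- Reinvesting the bandwidth freed by shrinking, for doubly exponential progress, is the principle of the spanning tree algorithm of Lotker et al. (2005).

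Other tools are credited where they are used.

## 4. Our Idea: Shrinking Walks + Residual Pushes

Doubling measures progress by the number of steps taken. We measure it by the number of states eliminated. When $n/K$ states remain, one node can receive $K$ words about each of them. We show that this suffices to simulate a walk until it has seen $K$ *distinct* states, however long that takes. Such walks hit a small set of terminals, so we can pass to a chain on $n/K^{3/2}$ states. After $O(\log\log(4/\alpha))$ stages, $K$ exceeds $1/\alpha$ and the walks simply stop.

Two difficulties remain. Sampling gives only a fixed polynomial accuracy, and its errors overwhelm the estimate when $\alpha$ is very small. We remove the first difficulty with pushes. We remove the second by treating a PageRank matrix as the transition matrix of a new walk.

### 4.1. Main Algorithm and Correctness

We use the parameters
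$$\eta=n^{-1/10},\qquad \rho=\lceil5\log n\rceil,\qquad t=\Big\lfloor\frac{\log n}{4\log\log n}\Big\rfloor,\qquad L=t^2.$$
Let $M$ be the least power of two that is at least $n^{1/4}$. Then $M\eta^2\ge n^{1/20}$, $t^t\le n^{1/4}$ and $2^{-L}=n^{-\omega(1)}$. A rational $\beta$ of $O(\log n)$ bits is *moderate* if $n^{-1/40}\le\beta\le1$. We first handle moderate restart probabilities.

**Chains and Excursions.** Let $Z=\{\bar v:v\in V\}$ be a set of absorbing states, where $\bar v$ means "stopped at $v$". A *chain on* $U\subseteq V$ is a matrix $G$ whose rows, indexed by $U$, are distributions on $U\cup Z$. Its *leak* is $\min_{v\in U}G(v,Z)$.

Suppose the leak is positive. For $f:Z\to\mathbb R$, let $h(v)$ be the expected value of $f$ at the state where a walk from $v$ is absorbed. This *harmonic extension* is the unique function with $h=f$ on $Z$ and $h=Gh$ on $U$. It satisfies $\|h\|\le\|f\|$.

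**Definition 3.** *A $K$-excursion from $v\in U$ is a walk $X_0=v,X_1,\dots,X_\sigma$ of $G$, where $\sigma\ge1$ is the first time that $X_\sigma\in Z$ or $|\{X_1,\dots,X_\sigma\}|=K$. It hits $C\subseteq U$ if one of $X_1,\dots,X_\sigma$ lies in $C\cup Z$. Otherwise it misses $C$.*

**Revisits Need No Communication.** A list of independently sampled neighbors runs out when the walk keeps returning to the same node. Chen et al. (2021) discuss this obstacle in the streaming model. We avoid it by sampling without replacement and attaching probabilities.

A *$K$-list* of $u$ consists of states $w_1,\dots,w_K$ and the numbers $G(u,w_i)$. Here $w_i$ is drawn from $G(u,\cdot)$ conditioned on avoiding $w_1,\dots,w_{i-1}$. The list ends early if the support of the row is exhausted.

**Lemma 2.** *Let $G$ have positive leak. Given independent $K$-lists of all $u\in U$, a single node can generate, for every $v\in U$, a walk with exactly the law of a $K$-excursion from $v$.*

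*Proof.* Fix $v$, and start with all list entries hidden. When the walk is at $u$, move to each revealed entry $w$ of the list of $u$ with probability $G(u,w)$. With the remaining probability, reveal the next entry of that list and move there.

The history depends on the lists only through their revealed entries. Given the history, the next hidden entry of $u$ therefore has the law $G(u,\cdot)$ conditioned on avoiding the revealed entries of $u$. So each step has law $G(u,\cdot)$.

Every revealed entry is one of $X_1,X_2,\dots$. Hence, before time $\sigma$, fewer than $K$ entries of any list are revealed, and a full list never runs out. If a shorter list is completely revealed, the remaining probability is zero. □

We call a node that does this a *worker*. The excursions of one worker may be correlated across starting states. Each worker gets fresh lists, so different workers are independent.

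**Shrinking the Chain.** Put
$$k_j=(1024B)^{(3/2)^j},\qquad K_j=\lceil\min\{k_j,\,2/\beta\}\rceil .$$
Let $J-1$ be the least $j\ge0$ with $k_j\ge2/\beta$. For moderate $\beta$ we have $J=O(\log\log n)$. Algorithm 1 has $J$ stages.

---

**Algorithm 1** Walk$(\hat Q,\beta)$, for a stored stochastic $\hat Q$ and a moderate $\beta$

*Initialization Phase*

1. Set $U_0=V$, $G_0(v,\bar v)=\beta$, and $G_0(v,u)=(1-\beta)\hat Q(v,u)$ for $u\in V$.

For $j=0,\dots,J-1$, run Lines 2–7 on the chain $G_j$.

*Selection Phase*

2. If $j=J-1$, set $U_{j+1}=\emptyset$ and go to Line 5.
3. Each $v\in U_j$ joins each of the sets $C_1,\dots,C_\rho$ independently with probability $1/(4\sqrt{K_j})$. Independently, $M$ workers each generate a $K_j$-excursion from every $v\in U_j$.
4. Let $S_i$ consist of $C_i$ and all $v$ for which more than $M/4$ of these excursions miss $C_i$. Let $U_{j+1}$ be a smallest $S_i$.

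*Stitching Phase*

5. For $i\le M$ and $\ell\le L$, worker $(i,\ell)$ generates a fresh $K_j$-excursion from every $v\in U_j$. Let $g_{i,\ell}(v)$ be the first of $X_1,\dots,X_\sigma$ in $U_{j+1}\cup Z$, or $X_\sigma$ if there is none.
6. Let every $g_{i,\ell}$ be the identity on $Z$. For $\ell\ge2$, redefine it to be the identity on $U_{j+1}$ too. Compute $\Phi_i=g_{i,L}\circ\dots\circ g_{i,1}$.
7. For $v\in U_j$, set $F_j(v,w)=|\{i:\Phi_i(v)=w\}|/M$. Let $G_{j+1}$ consist of the rows of $F_j$ indexed by $U_{j+1}$.

*Output Phase*

8. Each of $M$ workers receives a fresh sample of $F_j(v,\cdot)$ for every $j$ and every $v\in U_j$. From each $v\in V$, it follows its samples for $j=0,1,\dots$ until it reaches $Z$.
9. Return $W$, where $W(v,u)$ is the fraction of these workers that lead $v$ to $\bar u$.

---

The algorithm aborts and returns $I$ if any of the following happens in a stage: $|U_{j+1}|>|U_j|/\sqrt{K_j}$; some $\Phi_i(v)$ lies outside $U_{j+1}\cup Z$; or some $F_j(v,Z)$ is below $\beta/2$. Thus every stage that is executed starts with a chain of leak at least $\beta/2$.

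**Lemma 3.** *Condition on the stages before stage $j$. Let $h$ be the harmonic extension in $G_j$ of a fixed $f$ with $\|f\|\le1$. With probability $1-O(n^{-5})$, the following hold for all $v\in U_j$ and $i\le M$:*

*(a) $|U_{j+1}|\le|U_j|/\sqrt{K_j}$;*

*(b) $\Phi_i(v)\in U_{j+1}\cup Z$;*

*(c) $|(F_jh)(v)-h(v)|\le\eta$;*

*(d) $F_j(v,Z)\ge G_j(v,Z)-\eta$.*

*Proof.* Write $K=K_j$. We first prove (a) together with the following claim:
$$\text{a $K$-excursion from any }v\in U_j\setminus U_{j+1}\text{ hits }U_{j+1}\text{ with probability at least }1/2.\tag{2}$$

In the last stage, (a) is trivial and $K\ge2/\beta$. An excursion that misses $\emptyset$ survives at least $K$ steps. This has probability at most $(1-\beta/2)^K\le1/e$, which gives (2).

In the other stages, $K\ge1024$. Put $p=1/(4\sqrt K)$, and condition on the excursions of Line 3. Each of them is absorbed or visits $K$ distinct states of $U_j$. So it misses $C_i$ with probability at most $(1-p)^K\le e^{-\sqrt K/4}$. By Markov's inequality, Line 4 adds a given $v$ with probability at most $4e^{-\sqrt K/4}\le p$. Hence $\mathbb E|S_i|\le2p|U_j|$, and $|S_i|\le|U_j|/\sqrt K$ with probability at least $1/2$. Under our conditioning the sets $S_i$ are independent. So (a) fails with probability at most $2^{-\rho}\le n^{-5}$.

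Now condition on the sets $C_i$ instead. Suppose that an excursion from $v$ misses $C_i$ with probability above $1/2$. By Hoeffding's inequality, $v\in S_i$ except with probability $2e^{-M/32}$. A union bound over $v$ and $i$, together with $C_i\subseteq S_i$, gives (2).

Fix $U_{j+1}$ satisfying (2). The maps $g_{i,\ell}$ are independent. For $\ell\ge2$, each of them fixes $U_{j+1}\cup Z$ and sends any other given state into that set with probability at least $1/2$. So (b) fails with probability at most $nM2^{-(L-1)}=n^{-\omega(1)}$.

Along a walk of $G_j$, the values of $h$ form a bounded martingale. Optional stopping gives $\mathbb E\,h(g_{i,\ell}(w))=h(w)$ for every state $w$. By independence of the maps, $\mathbb E\,h(\Phi_i(v))=h(v)$. Also, $\Phi_i(v)\in Z$ whenever the first step of the excursion defining $g_{i,1}(v)$ is absorbed. Hence $\Pr[\Phi_i(v)\in Z]\ge G_j(v,Z)$. Since $\Phi_1,\dots,\Phi_M$ are independent and $M\eta^2\ge n^{1/20}$, Hoeffding's inequality gives (c) and (d). □

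**Lemma 4.** *Algorithm 1 returns a stored $(\eta\log n/\beta)$-estimator of $\Pi_\beta(\hat Q)$.*

*Proof.* The output is stochastic and its entries are multiples of $1/M$, so it is stored. Fix $x$ with $\|x\|\le1$. Put $f(\bar v)=x(v)$, and let $h_j$ be the harmonic extension of $f$ in $G_j$, with $h_J=f$. On $V$ we have $h_0=\beta x+(1-\beta)\hat Qh_0$, so $h_0=\Pi_\beta(\hat Q)x$.

Whp, the conclusions of Lemma 3 hold in every stage. All leaks are then at least $\beta-J\eta\ge\beta/2$, and there is no abort. On $U_{j+1}$ we have
$$h_{j+1}-h_j=F_j(h_{j+1}-h_j)+(F_jh_j-h_j).$$
The difference $h_{j+1}-h_j$ vanishes on $Z$, and each row of $F_j$ gives mass at most $1-\beta/2$ to $U_{j+1}$. By Lemma 3(c),
$$|h_{j+1}-h_j|\le2\eta/\beta\quad\text{on }U_{j+1}\cup Z.$$
Using (c) again, $|F_jh_{j+1}-h_j|\le3\eta/\beta$ on $U_j$.

Extend each $F_j$ by the identity on $Z$. Stochastic matrices do not increase the norm, so telescoping gives
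$$\|F_0F_1\cdots F_{J-1}f-h_0\|\le3J\eta/\beta.$$
Each worker of Line 8 leads $v$ to a state with law $(F_0\cdots F_{J-1})(v,\cdot)$. By Hoeffding's inequality, whp $Wx$ is within $\eta$ of $F_0\cdots F_{J-1}f$ at every $v\in V$. The total error is at most $4J\eta/\beta\le\eta\log n/\beta$. □

**Sampling from a Formula.** Algorithm 1 needs explicit rows, but we will apply it to matrices that are available only as push formulas. The next lemma supplies the rows. Its proof is in Appendix A.

**Lemma 5.** *Let $Q$ be stochastic, and let $\tilde Q$ be a push formula with $\|\tilde Q-Q\|\le n^{-5}$. There is an $O(1)$-round procedure* Sketch$(\tilde Q)$ *that returns a stored $O(\eta)$-estimator of $Q$.*

**Combining Walks with Pushes.** Algorithm 2 turns a constant number of independent estimators into one formula that is accurate on all vectors. For a constant $a\ge1$, put $r=\lceil40(a+2)\rceil$ and $\varphi(a)=a+r+1$.

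---

**Algorithm 2** Boost$(\tilde Q,\beta,a)$

1. For $i=1,\dots,r$, with fresh randomness, compute $W_i=\text{Walk}(\text{Sketch}(\tilde Q),\beta)$.
2. Form $\tilde N=\frac1\beta I-\frac{1-\beta}\beta\tilde Q$, rounding both scalars to fixed point within $n^{-\varphi(a)}$.
3. With $\tilde E_i=I-\tilde NW_i$, return the push formula $\tilde T=\sum_{i=1}^rW_i\tilde E_{i-1}\cdots\tilde E_1$.

---

**Lemma 6.** *Let $Q$ be stochastic and $\beta$ moderate. Let $\tilde Q$ be a push formula with $\|\tilde Q-Q\|\le n^{-\varphi(a)}$. Then $\|\tilde T-\Pi_\beta(Q)\|\le n^{-a}$ with probability $1-O(n^{-2})$.*

*Proof.* Write $\Pi=\Pi_\beta(Q)$ and $N=\Pi^{-1}=(I-(1-\beta)Q)/\beta$, so that $\|N\|\le2/\beta$. Every stochastic $\hat Q$ satisfies
$$\Pi_\beta(\hat Q)-\Pi=\frac{1-\beta}{\beta}\,\Pi_\beta(\hat Q)\,(\hat Q-Q)\,\Pi.$$
Apply Lemma 5 to the fixed vector $\Pi x$, and then Lemma 4 conditionally on $\hat Q$. It follows that each $W_i$ is an $O(\eta\log n/\beta)$-estimator of $\Pi$.

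Put $E_i=I-NW_i=N(\Pi-W_i)$. Since $\eta/\beta^2\le n^{-1/20}$, for each fixed $x$ we have whp
$$\|E_ix\|\le O(n^{-1/20}\log n)\,\|x\|\le n^{-1/40}\|x\|.\tag{3}$$
For a standard basis vector $e_u$, the vector $E_{i-1}\cdots E_1e_u$ is independent of $W_i$. We may therefore apply (3) to it, for all $u$ and $i$. With probability $1-O(n^{-2})$, this gives
$$\|E_r\cdots E_1\|\le\sum_u\|E_r\cdots E_1e_u\|\le n^{1-r/40}\le n^{-a-1}.$$

Let $T=\sum_iW_iE_{i-1}\cdots E_1$. Since $NW_i=I-E_i$, the sum $NT$ telescopes to $I-E_r\cdots E_1$. Hence $\Pi-T=\Pi E_r\cdots E_1$, which has norm at most $n^{-a-1}$.

Finally, $\|\tilde E_i-E_i\|\le\|\tilde N-N\|\le n^{1-\varphi(a)}$, and $\|E_i\|,\|\tilde E_i\|\le n$. Replacing one factor at a time gives $\|\tilde T-T\|\le r^2n^{r-1-\varphi(a)}\le n^{-a-1}$. □

**Reaching Small Restart Probabilities.** For $\lambda>0$, define the stochastic matrix
$$R_\lambda=\lambda(\lambda I+I-P)^{-1}=\Pi_{\lambda/(1+\lambda)}(P).$$
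For $0<\beta\le1$ we have $I-(1-\beta)R_\lambda=(\beta\lambda I+I-P)(\lambda I+I-P)^{-1}$. Inverting, and using that all these matrices commute, we get
$$R_{\beta\lambda}=\Pi_\beta(R_\lambda)\,R_\lambda.\tag{4}$$
So a moderate PageRank computation on $R_\lambda$ can lower $\lambda$ by a polynomial factor. Algorithm 3 does this a constant number of times.

---

**Algorithm 3** Computing a push formula for $\Pi_\alpha(P)$, where $n^{-c}\le\alpha<1$

1. Set $m=\lceil41c\rceil$ and $a_m=c$. Set $a_{i-1}=\varphi(a_i+1)$ for $i=m,\dots,1$.
2. Round $P$ to a stored $\tilde P$ with $\|\tilde P-P\|\le n^{-\varphi(a_0)}$.
3. If $\alpha$ is moderate, return $\text{Boost}(\tilde P,\alpha,a_0)$.
4. Write $\alpha/(1-\alpha)=\lambda_0\beta_1\cdots\beta_m$, where $\lambda_0\in(\frac12,1]$ and each $\beta_i$ is a moderate power of two.
5. Set $Y_0=\text{Boost}(\tilde P,\ \lambda_0/(1+\lambda_0),\ a_0)$.
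6. For $i=1,\dots,m$, set $Y_i=\text{Boost}(Y_{i-1},\beta_i,a_i+1)\cdot Y_{i-1}$. Return $Y_m$.

---

**Lemma 7.** *Algorithm 3 returns a push formula that satisfies (1) with probability $1-O(n^{-2})$.*

*Proof.* The moderate case is Lemma 6. Otherwise, $\alpha/(1-\alpha)=\lambda_02^{-s}$ for an integer $0\le s\le c\log n$. Split $s$ into $m$ nonnegative integers, each at most $\lceil s/m\rceil\le(\log n)/40$. This gives the factorization in Line 4.

Put $\lambda_i=\lambda_0\beta_1\cdots\beta_i$. We show by induction that $\|Y_i-R_{\lambda_i}\|\le n^{-a_i}$. For $i=0$ this is Lemma 6. For $i\ge1$, condition on $Y_{i-1}$ and apply Lemma 6 with $Q=R_{\lambda_{i-1}}$. The output $\tilde T$ of Boost is within $n^{-a_i-1}$ of $\Pi_{\beta_i}(Q)$. By (4),
$$\|Y_i-R_{\lambda_i}\|\le\|\tilde T-\Pi_{\beta_i}(Q)\|\,\|Y_{i-1}\|+\|Y_{i-1}-Q\|\le3n^{-a_i-1}\le n^{-a_i}.$$
Since $R_{\lambda_m}=\Pi_\alpha(P)$, we obtain (1). There are $O(1)$ calls to Boost. Each fails with probability $O(n^{-2})$ and multiplies the size of the formula by a constant. □

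### 4.2. Round Complexity and Bandwidth

Define
$$\Lambda(\alpha,B)=1+\log\Big(1+\frac{\log(1/\alpha)}{\log(2B)}\Big).$$
Algorithm 1 has $J=O(\Lambda(\beta,B))$ stages. We show that each takes $O(1)$ rounds.

**Stitching.** Line 6 composes $L$ maps, which together are too large for one node. We split them in the manner of the HyperCube join algorithm (Afrati & Ullman, 2010; Beame et al., 2017).

**Lemma 8.** *Consider at most $\sqrt n$ sequences, each of $t$ maps from $V\cup Z$ to itself. Suppose node $v$ knows the values of all these maps at $v$ and $\bar v$. In $O(1)$ rounds with $B=1$, it can learn the values at $v$ and $\bar v$ of the composition of every sequence.*

*Proof.* Split $V\cup Z$ into $t$ blocks of size at most $\lceil2n/t\rceil$. Assign a distinct node to each pair of a sequence $(g_1,\dots,g_t)$ and a tuple $(b_1,\dots,b_t)$ of blocks. There are at most $\sqrt n\,t^t\le n^{3/4}$ such pairs.

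The assigned node receives the restriction of $g_\ell$ to $b_\ell$ for every $\ell$, which is $O(n)$ words. Each value of each map goes to $t^{t-1}$ nodes, so every node sends $O(n^{3/4})$ words.

The assigned node follows each point of $b_1$ for as long as its successive images lie in $b_2,\dots,b_t$. For every sequence and point, exactly one tuple allows all $t$ maps to be applied. The node for that tuple sends the result directly to the owner of the point. □

Extend the maps of Line 6 by the identity on $V\setminus U_j$. Since $L=t^2$ and $Mt\le\sqrt n$, two applications of Lemma 8 compute all the $\Phi_i$.

**Bandwidth.** Before the last stage, $K_j\ge k_j$. So the abort rule guarantees $k_{j+1}|U_{j+1}|\le k_j|U_j|$. In every executed stage we therefore have
$$K_j|U_j|\le2k_j|U_j|\le2048\,Bn.$$

A stage uses $M+ML\le n$ workers, which we place at distinct nodes. Each worker receives $O(K_j|U_j|)=O(Bn)$ words of lists. Since $K_j\le3n^{1/40}$, each node sends $O(K_jML)=O(n)$ words of lists. The probabilities in the lists fit in $O(1)$ words, because $\beta$ and the entries of $\hat Q$ have $O(\log n)$ bits, and later entries are multiples of $1/M$. All nodes know $U_j$, so after padding short lists they know the pattern. The lists are thus delivered in $O(1)$ rounds.

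The remaining messages of a stage take $O(1)$ words per pair of nodes:

- Each node broadcasts its $\rho$ membership bits for the sets $C_i$, its $\rho$ bits for the sets $S_i$, and an abort flag.
- Each worker of Line 3 tells $v$ which sets $C_i$ the excursion from $v$ missed.
- Each worker of Line 5 tells $v$ the value $g_{i,\ell}(v)$.

In Line 8, each worker receives $\sum_j|U_j|\le2n$ samples, and each node sends at most $JM\le n$ samples. Each worker then returns one word to each node. This also takes $O(1)$ rounds.

**Round Complexity.** Algorithm 3 makes $O(1)$ calls to Sketch and Walk, and assembling formulas needs no communication. Every call to Walk has $\beta\ge\alpha$, so it takes $O(\Lambda(\alpha,B))$ rounds. We can now state the main result.

**Theorem 1.** *Fix $c\ge1$. Let $P$ be any $n\times n$ stochastic matrix, let $n^{-c}\le\alpha<1$, and let $B\ge1$. In $O(\Lambda(\alpha,B))$ rounds of the congested clique with $O(B\log n)$ bits of bandwidth, the following can be achieved with probability at least $1-1/n$.*

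*(i) The nodes hold a push formula $Y$ with $\|Y-\Pi_\alpha(P)\|\le n^{-c}$.*

*(ii) Each node $u$ knows a value $\hat\pi(u)$ with $|\hat\pi(u)-\pi(u)|\le n^{-c}\pi(u)$.*

*(iii) For any $\sqrt n$ stored source distributions, the personalized PageRank vectors can then be computed within $\ell_1$ error $n^{-c}$, deterministically, in $O(1)$ further rounds.*

*The number of rounds is $O(\log\log(4/\alpha))$ for $B=1$, and $O(1)$ for $B=n^{\Omega(1)}$.*

*Proof.* Run Algorithm 3 with $2c+1$ in place of $c$. Lemma 7 and the round count above give (i). Every distribution $s$ satisfies
$$\|s^\top Y-s^\top\Pi_\alpha(P)\|_1\le\|Y-\Pi_\alpha(P)\|\le n^{-2c-1},$$
and Lemma 1 computes $Y^\top s$ for $\sqrt n$ vectors $s$ at once. This gives (iii). Taking $s$ uniform and using $\pi(u)\ge n^{-c-1}$ gives (ii). □

The next two consequences use $B=1$. They hold with probability at least $1-1/n$, and are proved in Appendix B.

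**Corollary 1.** *Fix $c\ge1$. Suppose $P$ has stationary distribution $\mu$ and total variation mixing time at most $n^c$. In $O(\log\log n)$ rounds, each node $u$ can compute $\hat\mu(u)$ such that $\|\hat\mu-\mu\|_1\le n^{-c}$.*

**Corollary 2.** *Fix $c\ge1$. Let $A$ be an invertible, row or column diagonally dominant matrix with rational entries of $O(\log n)$ bits. Suppose $\|A\|,\|A^{-1}\|\le n^c$ and node $v$ knows row $v$. In $O(\log\log n)$ rounds, the nodes can compute a push formula $Y$ with $\|Y-A^{-1}\|\le n^{-c}$. Any $\sqrt n$ systems $Ax=b$ with stored right-hand sides can then be solved within error $n^{-c}\|b\|$ in $O(1)$ rounds.*

For example, consider a directed graph with polynomially bounded integer weights and a target node. Let $A$ be $I-P$ with the target's row replaced by the corresponding row of $I$. Then $\|A^{-1}\|$ is one more than the largest expected hitting time of the target. So Corollary 2 computes all these hitting times whenever they are polynomially bounded.

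## 5. Conclusion

For $\alpha\ge1/\mathrm{poly}(n)$, high-precision PageRank on directed graphs takes $O(\log\log(4/\alpha))$ rounds of the standard congested clique. The algorithm eliminates states at a doubly exponential rate and corrects its sampling errors with a constant number of pushes.

We do not prove a matching lower bound. Superconstant lower bounds in this model face barriers from circuit complexity (Drucker et al., 2014), and it remains open whether $O(1)$ rounds suffice for $\alpha=1/\mathrm{poly}(n)$ and $B=1$.

Removing the lower bound on $\alpha$ entirely would solve directed reachability from $s$ to a target. To see this, make the target absorbing, add an edge from every other node to $s$, and compute the personalized PageRank of $s$ with $\alpha=n^{-n-2}$. We know only polynomial round bounds for reachability.

## A. More Details for Sketch

We prove Lemma 5. The procedure combines threshold sampling (Duffield et al., 2005) with a Count-Min sketch (Cormode & Muthukrishnan, 2005) of randomly rescaled coordinates, as in precision sampling (Andoni et al., 2011). One application of Lemma 1 sketches all rows of $Q$ at once.

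**The Procedure.** Put $\tau=\eta^3$, $\theta=\eta^4$, $\Gamma=(1+\ln n)/\theta$ and $D=\lceil4\Gamma\rceil$.

Each node $u$ draws $\xi_u$ uniformly from $(0,1]$. It broadcasts $\xi'_u$, which is $\xi_u$ rounded up to $\lceil10\log n\rceil$ binary digits. The unrounded value is used only in the analysis. For each $i\le\rho$, node $i$ broadcasts an independent hash function $H_i:V\to\{1,\dots,D\}$ from a universal family. Such a function takes $O(1)$ words, and two distinct inputs collide with probability at most $1/D$.

Let $X$ be the stored matrix whose entry in row $u$ and column $(i,d)$ is $1/\xi'_u$, rounded within $n^{-2}$, if $H_i(u)=d$, and is zero otherwise. It has $\rho D=O(n^{2/5}\log^2n)\le\sqrt n$ columns. So Lemma 1 computes $\tilde QX$ in $O(1)$ rounds. For every $u$, node $v$ sets
$$\tilde z_u=\min_{i\le\rho}\,(\tilde QX)\big(v,(i,H_i(u))\big),\qquad 
\hat p_u=\begin{cases}\max\{\tilde z_u\xi'_u,\ \tau\}&\text{if }\tilde z_u\ge\tau,\\0&\text{otherwise.}\end{cases}$$
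It normalizes $\hat p$ and rounds it, within $\ell_1$ distance $\eta$, to a fixed-point distribution. This is row $v$ of the output. If $\hat p=0$, it uses a point mass instead.

**Accuracy of the Sketch.** Fix $v$, and write $p_u=Q(v,u)$ and $z_u=p_u/\xi_u$. We use the Chernoff bound in the following form. A sum of independent $[0,1]$ variables with mean at most $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$.

Whp every $\xi_u$ is at least $n^{-4}$. Then $|1/\xi'_u-1/\xi_u|\le n^{-2}$. So each entry $(\tilde QX)(v,(i,d))$ differs from $\sum_{u:H_i(u)=d}z_u$ by at most $n^{-5}(n^4+1)+2n^{-2}\le\theta$.

For $p_w>0$, direct integration gives
$$\mathbb E\min\{1,z_w/\theta\}\le(p_w/\theta)\big(1+\ln(1/p_w)\big).$$
The entropy of $p$ is at most $\ln n$, so these means sum to at most $\Gamma$. Hence $\sum_w\min\{1,z_w/\theta\}\le2\Gamma$, except with probability $e^{-\Gamma/3}$.

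Condition on such values of $\xi$, and fix $u$ and $i$. The sum of $\min\{1,z_w/\theta\}$ over all $w\ne u$ with $H_i(w)=H_i(u)$ has mean at most $1/2$. With probability at least $1/2$ it is below 1. In that case no term is truncated, and the colliding values $z_w$ sum to less than $\theta$. This happens for some $i$, except with probability $2^{-\rho}\le n^{-5}$. A union bound over $v$ and $u$ shows that whp, in every row,
$$|\tilde z_u-z_u|\le2\theta\quad\text{and}\quad|\tilde z_u\xi'_u-p_u|\le3\theta\qquad\text{for all }u.\tag{5}$$

**Accuracy of the Sample.** Define the ideal sample by $y_u=\max\{p_u,\tau\}$ if $z_u\ge\tau$, and $y_u=0$ otherwise. If $p_u\ge\tau$, then $y_u=p_u$. Otherwise $y_u$ equals $\tau$ with probability $p_u/\tau$, and is zero with the remaining probability.

Fix $x$ with $\|x\|\le1$. The terms $(y_u-p_u)x(u)$ are independent, have mean zero, and are bounded by $\tau$. Their variances sum to at most $\tau$. Bernstein's inequality gives
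$$\Pr\big[|(y-p)^\top x|>\eta\big]\le2\exp\Big(-\frac{\eta^2}{2\tau+2\tau\eta/3}\Big)\le2e^{-1/(3\eta)}.\tag{6}$$

Call $u$ *borderline* if $|z_u-\tau|\le2\theta$. This has probability at most
$$p_u\Big(\frac1{\tau-2\theta}-\frac1{\tau+2\theta}\Big)\le\frac{5p_u}{\eta^2}.$$
Also, $\Pr[z_u\ge\tau]\le p_u/\tau$. Except with probability $n^{-\omega(1)}$, there are thus at most $10/\eta^2$ borderline indices, and at most $2/\tau$ indices with $z_u\ge\tau$.

Assume these counts and (5). At a borderline index, both $y_u$ and $\hat p_u$ lie in $[0,2\tau]$. At any other index, either both vanish, or $z_u\ge\tau$ and they differ by at most $3\theta$. Hence
$$\|\hat p-y\|_1\le20\tau/\eta^2+6\theta/\tau=26\eta.$$
Together with (6), this gives $|(\hat p-p)^\top x|\le27\eta$. The same bound for the all-ones vector shows that normalization moves $\hat p$ by at most $27\eta$ in $\ell_1$. After rounding, the error in row $v$ is at most $55\eta$. Apart from (5), which already covers all rows, each event used fails with probability $n^{-\omega(1)}$. A union bound over $v$ proves Lemma 5. □

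## B. More Details for the Corollaries

**Proof of Corollary 1.** Let $T\le n^c$ be the mixing time for total variation distance $1/4$. Every distribution $s$ satisfies $\|s^\top P^\ell-\mu^\top\|_1\le2\cdot2^{-\lfloor\ell/T\rfloor}$ (Levin & Peres, 2017, Section 4.5). Since $\Pi_\alpha(P)=\sum_{\ell\ge0}\alpha(1-\alpha)^\ell P^\ell$, we get $\|\pi-\mu\|_1\le4\alpha T$. Choose a power of two $\alpha\in[n^{-2c-2},n^{-2c-1}]$, and apply Theorem 1 with constant $2c+2$. □

**Proof of Corollary 2.** Transposition changes norms by a factor of at most $n$, and it preserves push formulas. So, after increasing $c$ by one, we may assume row dominance. Changing the signs of rows makes the diagonal positive, and is undone by multiplying the final formula on the right by the same signs.

Let $\Delta\in[n^c,2n^c]$ be a power of two, and put $C=I-A/\Delta$. Row dominance gives $\|C\|\le1$. Choose a power of two $\alpha\in[n^{-5c-2},n^{-5c-1}]$, and put
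$$T=(I-(1-\alpha)C)^{-1}=(A/\Delta+\alpha C)^{-1}.$$
Since $\|\Delta A^{-1}\|\le2n^{2c}$, the Neumann series gives $\|T-\Delta A^{-1}\|\le8\alpha n^{4c}\le8n^{-c-1}$.

We remove signs with the double cover of Gremban (1996). Write $C=C^+-C^-$ for the positive and negative parts. Let $C^0$ be the nonnegative diagonal matrix that makes the rows of $C^++C^-+C^0$ sum to 1. Then
$$P=\begin{pmatrix}C^+&C^-&C^0\\C^-&C^+&C^0\\0&0&I\end{pmatrix}$$
is stochastic, and it maps $(x,-x,0)$ to $(Cx,-Cx,0)$. The blocks of $\Pi=\Pi_\alpha(P)$ therefore satisfy $\Pi_{11}-\Pi_{12}=\alpha T$.

Let each node simulate three nodes. Theorem 1 gives a formula $Y'$ within $n^{-6c-3}$ of $\Pi$. By block multiplication, each $n\times n$ block of $Y'$ is itself a push formula. So $Y=(Y'_{11}-Y'_{12})/(\alpha\Delta)$ is a push formula within $9n^{-c-1}\le n^{-c}$ of $A^{-1}$. Lemma 1 gives the last claim. □
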